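# A Blessing of Dimensionality for Randomization with the Cube Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The large-sample theory of experiments randomized with the cube method assumes that outcomes are linear in the balanced variables. We study the nonlinear part under the fast algorithm used in practice. Take $n$ i.i.d. units from any population and $q=o(n)$ balancing constraints. In any orthogonal family of functions with bounded fourth moments, all but $O(q\log^4 q)$ have, to any fixed accuracy, the same variance and normal imbalance as under a coin toss. This count is optimal up to the logarithm.

We deduce asymptotic normality without linearity, as conjectured by Davezies, Hollard and Vergara Merino, when the number $p$ of covariates diverges and $p=o(n)$. This second result assumes a constant treatment probability and a symmetric treatment of the covariates. Outcomes may depend on a fixed number of i.i.d. categorical covariates or, with one extra balancing variable, on a fixed number of linear indices of Gaussian covariates. For i.i.d. covariates, such sparse outcomes and probability $1/2$, we also prove a convolution theorem for every symmetric design when $p/\sqrt n\to\infty$. This threshold is sharp.

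## 1 Introduction

Researchers planning an experiment usually observe many baseline covariates and do not know which few of them matter. Davezies, Hollard and Vergara Merino (2024), henceforth DHV, advise balancing all of them with the cube method of Deville and Tillé (2004). They prove that treatment effect estimators are then asymptotically normal under three conditions: the number of covariates is fixed, a conjectured Poisson approximation holds, and conditional mean outcomes are linear in the balanced variables. They close by conjecturing that linearity can be dropped. The difficulty is that the algorithm chooses its moves by looking at the covariates, so a nonlinear function of the covariates cannot be treated as noise.

We show that the algorithm can only affect a limited number of functions. With $q$ constraints, the fast cube method must alter the imbalance of about $q$ orthogonal functions, namely those it balances. Up to a logarithmic factor it alters no more, however large the sample. Now $p$ covariates generate about $p$ constraints but about $p^2$ interactions. For large $p$, most interactions between independent covariates therefore behave as under a coin toss. If the algorithm cannot tell the covariates apart, every interaction among a fixed number of them does. Irrelevant covariates thus hide the relevant ones from the algorithm, and this makes inference possible.

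The results relate to three lines of work. The first is inference under the cube method. Deville and Tillé (2005) approximate its variance by a residual variance, and Breidt and Chauvet (2011) use its martingale structure for variance estimation. Chauvet and Le Gleut (2021) prove a central limit theorem for pivotal sampling, which has a single constraint. Limit theorems with many covariates exist for other designs, such as the Gram–Schmidt walk (Harshaw et al., 2024; Chatterjee et al., 2023) and sequential biased coins (Tao and Zhang, 2026). We know of no published one for the fast cube algorithm. Theorem 2 gives one, with neither linearity nor the Poisson approximation, for sparse outcomes in three covariate models.

The second is the comparison of designs in high dimension. DHV bound the imbalances of several designs, and Cytrynbaum (2026) gives minimax lower bounds on the variance of any design. Theorem 3 constrains the whole limit distribution. With i.i.d. categorical covariates, sparse outcomes, probability $1/2$ and $\sqrt n\ll p\ll n$, no symmetric design concentrates the Horvitz–Thompson estimator around the sample effect better than the cube method.

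The last concerns Gaussian behavior of projections. Diaconis and Freedman (1984) and Bickel et al. (2018) study when projections of a data cloud look normal. Here the projection is chosen by the design, and the coordinates are orthogonal without being independent. We borrow four ideas:

- the control of data-dependent choices by mutual information (Russo and Zou, 2016);
- sampling bounds for cut norms (Alon et al., 2003);
- the use of affine invariance with Gaussian covariates (Rubin and Thomas, 1992);
- the principle that symmetry turns one exception into many (Sarnak and Xue, 1991).

Section 2 sets up the framework and Section 3 describes the algorithm. Section 4 states the results and Section 5 their limitations. Proofs are in Appendix A. They rest on two lemmas in Appendix B, which can be read first.

## 2 Setup

### 2.1 Data Generating Process and Assignment Design

Unit $i$ has covariates $X_i=(X_{1i},\dots,X_{pi})$, potential outcomes $Y_i(0),Y_i(1)$ and treatment status $D_i\in\{0,1\}$. We observe $Y_i=Y_i(D_i)$ and write $\mathbf X=(X_1,\dots,X_n)$. The following assumption holds throughout.

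**Assumption 1.** The vectors $(X_i,Y_i(0),Y_i(1))$ are i.i.d., with a law that may depend on $n$. The design uses only $\mathbf X$ and external randomness, and $\mathbb P(D_i=1\mid\mathbf X)=\pi_i=\pi(X_i)\in(0,1)$.

We denote by $P$ the law of $X_i$. Orthogonality refers to $L^2(P)$.

### 2.2 Parameters of Interest and Estimators

The sample and population average treatment effects are $\theta_0=n^{-1}\sum_i(Y_i(1)-Y_i(0))$ and $\theta_0^*=\mathbb E[Y(1)-Y(0)]$. The Horvitz–Thompson estimator $\widehat\theta_{HT}$ satisfies

$$\widehat\theta_{HT}-\theta_0=\frac1n\sum_{i=1}^n(D_i-\pi_i)\left(\frac{Y_i(1)}{\pi_i}+\frac{Y_i(0)}{1-\pi_i}\right).\tag{1}$$

When $\pi$ is constant, the Hájek estimator $\widehat\theta_H$ is the difference in means. We write $n_T=\sum_iD_i$ and $m_d(X)=\mathbb E[Y(d)\mid X]$.

### 2.3 Distance to a Coin Toss

By (1), a design matters through the imbalances

$$T(f)=\frac1{\sqrt n}\sum_{i=1}^n(D_i-\pi_i)f(X_i).$$

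Under a coin toss, $T(f)$ is approximately normal with variance $\sigma^2(f)=\mathbb E[\pi(1-\pi)f^2]$.

**Definition 1 (Distortion).** With $d_{BL}$ the bounded Lipschitz distance, the distortion of $f$ is

$$\delta(f)=\left|\mathbb E\,T(f)^2-\sigma^2(f)\right|+\mathbb E\,d_{BL}\Big(\mathcal L(T(f)\mid\mathbf X),\ \mathcal N(0,\sigma^2(f))\Big).$$

We write $\delta^\circ(f)$ when the conditional law is replaced by the unconditional one.

**Definition 2 (Overlap).** A family consists of jointly measurable functions $f_\alpha$ and a probability measure $\nu$ on the index $\alpha$. Its overlap is

$$\lambda=\sup_{\mathbb E g^2\le1}\int\big(\mathbb E[f_\alpha(X)g(X)]\big)^2\,d\nu(\alpha).$$

By Bessel's inequality, $M$ equally weighted orthogonal functions of norm at most one have $\lambda\le1/M$.

## 3 The Fast Cube Method

Let $A_i\in\mathbb R^q$ be the balancing vector of unit $i$. The cube method moves the vector of treatment probabilities at random, with mean zero, while keeping its inner product with each balancing variable fixed. This *flight phase* ends with at most $q$ undecided units. A *landing phase* then rounds them without bias.

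The standard implementation is the fast algorithm of Chauvet and Tillé (2006), on which the package used by DHV is based. It works on the first $q+1$ undecided units of the list. It moves their probabilities along a direction that preserves the constraints until one unit is decided, and then brings in the next unit.

Let $\boldsymbol\pi(t)$ be the state when unit $t+1$ is brought in, $\boldsymbol\pi(n)$ the state at the end of the flight, and $\boldsymbol\pi(n+1)=D$. We use only the following properties.

**Definition 3 (Fast Cube Design).** A design is a fast cube design with $q\geq1$ constraints if, given $\mathbf X$, there is a martingale $\boldsymbol\pi(0),\dots,\boldsymbol\pi(n+1)$ in $[0,1]^n$, from $(\pi_i)_i$ to $D$, such that:

1. $\pi_i(t)=\pi_i$ whenever $i>t$;
2. for $t\le n$, at most $q$ of $\pi_1(t),\dots,\pi_t(t)$ lie in $(0,1)$;
3. $\sum_i(\pi_i(n)-\pi_i)A_i=0$.

A coordinate that reaches $0$ or $1$ stays there, by the martingale property. Any unbiased landing phase is allowed, including linear programming and suppression of variables.

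## 4 Statistical Properties of the Fast Cube Method

### 4.1 How Many Functions Can Be Distorted

The first result places no restriction on the population, the treatment probabilities or the balancing variables.

**Theorem 1 (Few Exceptions).** *Consider fast cube designs with $q$ constraints.*

*(i) Take a sequence of families with uniformly bounded fourth moments. If $q/n\to0$ and $\lambda q\log^4(2q)\to0$, then $\int\delta(f_\alpha)\,d\nu\to0$.*

*(ii) For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, with the following property. If $n\ge Cq$, any collection of orthogonal functions with $\mathbb Ef^4\le1$ has at most $Cq\log^4(2q)$ members with $\delta(f)>\varepsilon$.*

In particular, there is a subspace of dimension at most $Cq\log^4(2q)$ such that $\delta(f)\le\varepsilon$ for every $f$ orthogonal to it with $\mathbb Ef^4\le1$.

The order $q$ cannot be improved. Take $\pi=1/2$, balance $q\le n/2$ independent random signs, and land by independent rounding. Each of these covariates has $\mathbb ET^2\le q/(4n)\le1/8$, whereas $\sigma^2=1/4$.

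To apply the theorem, suppose that $P$ has a density bounded by a constant $\overline C$ with respect to a product law $P_0$. This covers DHV's Assumption 3. For a set $S$ of covariates, let $\mathcal I_S$ be the set of *interactions* among them. These are the functions of those covariates that, under $P_0$, have fourth moment at most one and conditional mean zero given any single covariate.

**Corollary 1 (Most Interactions Are Undistorted).** *Under this density condition, take a fast cube design with $q=o(n)$ and $k^2q\log^4(2q)=o(p^2)$. Then the average of $\sup_{f\in\mathcal I_S}\delta(f)$ over all sets $S$ of $k$ covariates tends to zero.*

### 4.2 Asymptotic Normality without Linearity

We turn to the situation that motivates DHV, in which many covariates are balanced and few are relevant.

**Assumption 2 (Sparse Outcomes).** There is a function $V=V(X)\in\mathbb R^k$ such that $(Y(0),Y(1))$ is independent of $X$ given $V$. Neither $k$ nor the law of $(V,Y(0),Y(1))$ depends on $n$. Moreover $\mathbb EY(d)^2<\infty$ and $\mathbb Em_d^4<\infty$ for $d=0,1$.

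**Assumption 3 (Covariates).** The probability $\pi$ is a fixed constant, $p\to\infty$, $p=o(n)$, and one of the following holds.

- **(a)** The $p$ covariates are i.i.d. with a fixed law, and $V$ consists of $k$ of them. We balance $A_i=(1,\varphi(X_{1i}),\dots,\varphi(X_{pi}))$, where $\varphi$ is a fixed vector of sub-Gaussian functions with nonsingular covariance. Each main effect $\mathbb E[Y_i(d)\mid X_{ai}]$ is affine in $\varphi(X_{ai})$.
- **(b)** $X$ is Gaussian, with any mean and any nonsingular covariance, and $V$ is an affine function of $X$. We balance $A_i=(1,X_i,R_i)$. Here $R_i$ is the squared Mahalanobis distance of $X_i$, computed with the sample mean and covariance of the other units.
- **(c)** The covariates are i.i.d. uniform on $[0,1]$, $V$ consists of $k$ of them, and $m_0,m_1$ are Lipschitz. We balance the indicators of $J$ equal bins for each covariate, where $\log^4p\ll J\ll p/\log^4p$ and $pJ^2\log n=o(n)$.

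In case (a) interactions are unrestricted. The condition on main effects is automatic when the covariates take finitely many values and $\varphi$ lists their dummies. In case (b) the link between $V$ and the outcomes is unrestricted.

We call a design *symmetric* if the law of $D$ given $\mathbf X$ is unchanged when the covariates are permuted. In case (b), we require it to be unchanged by all nonsingular affine maps of the covariates. Any implementation becomes symmetric if the covariates are first shuffled at random or, in case (b), centered, whitened and randomly rotated.

Let $\ell_d$ be the $L^2$ projection of $Y(d)$ on affine functions of $X$ in case (b), and on additive functions in cases (a) and (c). In case (a), this is also the projection on the balancing variables. Put $\varepsilon(d)=Y(d)-\ell_d$ and

$$V_0=\pi(1-\pi)\,\mathbb E\left(\frac{\varepsilon(1)}{\pi}+\frac{\varepsilon(0)}{1-\pi}\right)^2,\qquad V_0^*=\mathbb V(\ell_1-\ell_0)+\frac{\mathbb E\varepsilon(1)^2}{\pi}+\frac{\mathbb E\varepsilon(0)^2}{1-\pi}.\tag{2}$$

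**Theorem 2 (Asymptotic Normality).** *Under Assumptions 2 and 3, every symmetric fast cube design satisfies*

$$\sqrt n(\widehat\theta_H-\theta_0)\xrightarrow{d}\mathcal N(0,V_0),\qquad\sqrt n(\widehat\theta_H-\theta_0^*)\xrightarrow{d}\mathcal N(0,V_0^*).$$

*The same holds for $\widehat\theta_{HT}$ if $n_T-n\pi=o_p(\sqrt n)$.*

These are the variances of DHV's Proposition 3, with projection residuals in place of the errors of a linear model. In cases (a) and (b), $p$ may diverge arbitrarily slowly or be almost proportional to $n$.

### 4.3 Inference

In cases (a) and (b), let $Z_i$ be the balancing vector, without $R_i$ in case (b). Put $w_{1i}=D_i/\pi$ and $w_{0i}=(1-D_i)/(1-\pi)$, and define

$$\widehat\beta_d=\Big(\sum_iZ_iZ_i'\Big)^{-1}\sum_iZ_iw_{di}Y_i,\qquad\widehat V=\widehat\Omega+\frac1n\sum_{d=0}^1\sum_{i=1}^nw_{di}^2\,(Y_i-Z_i'\widehat\beta_d)^2.$$

Here $\widehat\Omega$ is the sample variance of $Z_i'(\widehat\beta_1-\widehat\beta_0)$. Up to scaling, this is DHV's estimator, with the coefficients computed from the full-sample Gram matrix.

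**Proposition 1 (Confidence Intervals).** *In cases (a) and (b) of Theorem 2, $\widehat V\xrightarrow{P}V_0^*$. If $V_0^*>0$, the interval $\widehat\theta_H\pm z_{1-\gamma/2}(\widehat V/n)^{1/2}$ therefore covers $\theta_0^*$ with probability tending to $1-\gamma$.*

The researcher does not need to know $V$ or $k$.

### 4.4 Comparison with Other Methods

Part of the argument uses only that an assignment contains one bit per unit. That part applies to every design, including an optimized allocation followed by a single toss to label the groups.

**Theorem 3 (Arbitrary Designs).** *Let $\pi=1/2$ and $n\to\infty$, and take any sequence of designs.*

*(i) For families with uniformly bounded fourth moments and $n\lambda\to0$, we have $\int\delta^\circ(f_\alpha)\,d\nu\to0$.*

*(ii) Suppose that the covariates are i.i.d. with a fixed law, that Assumption 2 holds with $V$ consisting of $k$ of them, and that the designs are symmetric. Let $\ell_d$ be the additive projection, define $V_0$ by (2), and let $B_n=2T(\ell_0+\ell_1)$. If $p/\sqrt n\to\infty$, then for every real $t$,*

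$$\mathbb E\,e^{\mathrm it\sqrt n(\widehat\theta_{HT}-\theta_0)}=e^{-t^2V_0/2}\,\mathbb E\,e^{\mathrm itB_n}+o(1).\tag{3}$$

*Consequently, for every $x>0$,*

$$\limsup_n\mathbb P\big(\sqrt n\,|\widehat\theta_{HT}-\theta_0|\le x\big)\le\mathbb P\big(|\mathcal N(0,V_0)|\le x\big).\tag{4}$$

*(iii) If $2\le p=O(\sqrt n)$, then (3) fails for some population and design that satisfy the other conditions of (ii).*

In the setting of (ii), the estimation error is asymptotically the additive imbalance plus an independent normal term that no symmetric design can change. Any such design with $B_n=o_p(1)$ is asymptotically normal and attains (4).

Under Assumption 3(a) with $p\gg\sqrt n$, this includes every symmetric cube method with $n_T-n/2=o_p(\sqrt n)$, whatever its rule for choosing directions. Indeed, the bound (A.5) below uses only that at most $q$ units are left for the landing.

## 5 Discussion

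DHV argue that, with many covariates, one should balance selected moments instead of the joint distribution. Theorem 3 makes this exact for i.i.d. covariates and sparse outcomes. Once $p\gg\sqrt n$, marginal balance is all that a symmetric design can usefully achieve.

**Future research and limitations.** We do not prove DHV's conjecture for every population. Theorem 1 holds for all populations but does not locate the exceptions, and Theorem 2 uses symmetry to do so. It does not cover a fixed $p$, heterogeneous probabilities, or dependence among covariates outside the Gaussian case. Nor does it cover nonlinear main effects of non-Gaussian covariates when only their means are balanced.

We do not know whether the variable $R_i$ or the logarithmic factor is necessary. The rates implicit in the proofs are slow and do not tell how large $p$ must be in practice.

## A Proofs of the Main Results

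After rescaling, every family satisfies $\mathbb Ef_\alpha^4\le1$. Let $e_i=(f_\alpha(X_i))_\alpha$, viewed as an element of $L^2(\nu)$ with norm $|\cdot|$. Then $\mathbb E|e_i|^4\le1$. An operator and its adjoint have the same norm, so

$$\mathbb E\langle e_i,y\rangle^2\le\lambda|y|^2\quad\text{for all }y\in L^2(\nu).\tag{A.1}$$

For a statistic $U(f)$, we write $\|U\|^2=\int\mathbb E\,U(f_\alpha)^2\,d\nu$.

### A.1 Proof of Theorem 1

We may assume $q\lambda\le1$. Choose integers $K\to\infty$ so slowly that $N=Kq$ satisfies $N/n\to0$ and $N\lambda\to0$.

**First step: a provisional assignment.** For $r\ge0$, cut the list into consecutive level-$r$ blocks of $2^rN$ units, the last possibly shorter. Let $t_r(i)$ be the last index of the level-$r$ block containing $i$.

Given the path of the algorithm, draw independent Bernoulli variables $\widetilde D_i$ with means $\pi_i(t_0(i))$. Define $\widetilde T$ like $T$, with $\widetilde D$ in place of $D$. We have

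$$D_i-\widetilde D_i=\big[\pi_i(t_0(i))-\widetilde D_i\big]+\sum_{r\ge0}\big[\pi_i(t_{r+1}(i))-\pi_i(t_r(i))\big]+\big[D_i-\pi_i(n)\big].$$

Accordingly, $T-\widetilde T=L_-+\sum_rL_r+L_+$.

Consider a fixed set of $M\ge q$ units and any random $v\in[-1,1]^M$ with at most $q$ nonzero entries. By Cauchy–Schwarz, $\mathbb E\sum_{i:v_i\ne0}|e_i|^2\le\sqrt{qM}$. Bounding the off-diagonal terms either by Lemma B.1 or by Cauchy–Schwarz gives

$$\frac1M\,\mathbb E\Big|\sum_iv_ie_i\Big|^2\le\min\Big\{\sqrt{q/M}+40\sqrt{q\lambda},\ \ q\sqrt{q/M}\Big\}.\tag{A.2}$$

Taking $M=n$ shows that $\|L_+\|\to0$.

The terms of $L_-$ are conditionally independent and centered, and at most $q(n/N+1)$ of them are nonzero. Hence $\|L_-\|^2\le(q/N+q/n)^{1/2}\to0$.

A level-$r$ block contributes to $L_r$ only if it is full and is the first half of a level-$(r+1)$ block. Its contribution is a martingale increment over the time span of the second half, and it involves at most $q$ units. These time spans are disjoint, so the contributions are orthogonal. There are at most $n/(2^rN)$ of them, and (A.2) yields

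$$\|L_r\|^2\le\min\Big\{(2^rK)^{-1/2}+40\sqrt{q\lambda},\ \ q\,(2^rK)^{-1/2}\Big\}.$$

Use the first bound when $2^r\le q^2$ and the second otherwise. Then

$$\sum_r\|L_r\|=O\big(K^{-1/4}+(q\lambda)^{1/4}\log(2q)\big),$$

and so $\|T-\widetilde T\|\to0$.

**Second step: normality under the provisional assignment.** Let $\widetilde S_i=\widetilde D_i-\pi_i$. A unit is untouched until its level-0 block is reached. Therefore $\widetilde S_i$ has mean zero given $\mathbf X$ and the provisional assignments of earlier blocks. Sums over distinct blocks are thus orthogonal, and for any numbers $h_i$,

$$\mathbb E\Big[\Big(\sum_i\widetilde S_ih_i\Big)^2\,\Big|\,\mathbf X\Big]\le N\sum_ih_i^2.\tag{A.3}$$

Following Hoeffding (1952), let $\widetilde D'$ be an independent copy of $\widetilde D$ given $\mathbf X$. We have $\widetilde S_i^2=\pi_i(1-\pi_i)+(1-2\pi_i)\widetilde S_i$. Together with (A.3) and $N/n\to0$, this gives, uniformly over $\mathbb Ef^4\le1$,

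$$\frac1n\sum_i\widetilde S_i^2f(X_i)^2=\sigma^2(f)+o_p(1),\qquad\frac1n\sum_i\widetilde S_i\widetilde S_i'f(X_i)^2=o_p(1).$$

Apply Lemma B.2 with $W_b$ equal to the restriction of $(\widetilde D,\widetilde D')$ to the $b$-th level-0 block. Use it once with $s_i=\widetilde S_i$ and once with $s_i=\widetilde D_i-\widetilde D_i'$. Part (i) of the lemma and the first step give $\int|\mathbb ET(f_\alpha)^2-\sigma^2(f_\alpha)|\,d\nu\to0$.

Next, take sets of indices of measure tending to one on which part (ii) applies in both cases and $\mathbb E(T-\widetilde T)^2\to0$ uniformly. Consider any sequence of indices in these sets, and any subsequence along which $\sigma^2(f_\alpha)\to v$. Then

$$\mathbb E\Big|\mathbb E[e^{\mathrm it\widetilde T}\mid\mathbf X]-e^{-t^2v/2}\Big|^2=\mathbb Ee^{\mathrm it(\widetilde T-\widetilde T')}-2e^{-t^2v/2}\,\mathrm{Re}\,\mathbb Ee^{\mathrm it\widetilde T}+e^{-t^2v}\to0.$$

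So the conditional laws of $\widetilde T$ and $T$ converge in probability to $\mathcal N(0,v)$. Since $d_{BL}$ is bounded, (i) follows.

**Third step: counting.** Suppose that (ii) fails for $C=1,2,\dots$. For each $C$, put equal weights on a finite collection of more than $Cq\log^4(2q)$ orthogonal functions with $\delta>\varepsilon$. These families have $q/n\le1/C$ and $\lambda q\log^4(2q)\le1/C$, which contradicts (i). ∎

### A.2 Proof of Corollary 1

Choose any $f_S\in\mathcal I_S$ for each $S$, and let $S$ be uniform. For $g$ with $\mathbb E_Pg^2\le1$, put $h=g\,dP/dP_0$, so that $\mathbb E_{P_0}h^2\le\overline C$. Let $h=\sum_Uh_U$ be its orthogonal Hoeffding decomposition under $P_0$, indexed by sets $U$ of covariates. Then

$$\big(\mathbb E_P[f_Sg]\big)^2=\big(\mathbb E_{P_0}[f_Sh]\big)^2\le\sum_{U\subset S,\ |U|\ge2}\mathbb E_{P_0}h_U^2.$$

A given $U$ with $|U|\ge2$ lies in $S$ with probability at most $(k/p)^2$. Hence

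$$\lambda\le\overline C\,(k/p)^2,\tag{A.4}$$

and Theorem 1(i) applies. ∎

### A.3 Proof of Theorem 2

In case (b), affine invariance lets us assume that $X\sim\mathcal N(0,I_p)$ and that $V$ consists of its first coordinates. By symmetry, the law of $(\mathbf X,D)$ is invariant under permutations of the covariates, and under orthogonal maps in case (b). In particular, $\delta$ is constant on the orbit of any function. We can therefore apply Theorem 1(i) to a single function by bounding the overlap of its orbit.

Let $F$ be a fixed centered function of $V$ with $\mathbb EF^4<\infty$. In case (a) assume that its main effects are affine in $\varphi$, and in case (c) that it is Lipschitz. Let $F_\perp$ be its residual from the projection used to define $\ell_d$. The first three steps prove the following.

**Claim.** *We have $\mathbb ET(F)^2\to\sigma^2(F_\perp)$, and the law of $T(F)$ given $\mathbf X$ converges in probability to $\mathcal N(0,\sigma^2(F_\perp))$.*

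**First step: balanced functions.** Let $z$ be such that the entries $G_{ia}=z(X_{ai})$ are i.i.d., centered and sub-Gaussian with variance proxy $b^2$, and each column of $G$ is balanced by the flight. Put $w=D-\boldsymbol\pi(n)$. By symmetry,

$$\mathbb E\,T(z(x_a))^2=\frac{\mathbb E|G'w|^2}{np}.$$

By convexity, $|G'w|^2$ is at most its maximum over the vectors $u\in\{-1,0,1\}^n$ with $q$ nonzero entries. There are at most $(2en/q)^q$ of them, and each satisfies $\mathbb E\exp(|G'u|^2/(4qb^2))\le2^{p/2}$. Jensen's inequality gives

$$\mathbb E\,T(z(x_a))^2\le4b^2\,\frac qn\Big(1+\frac qp\log\frac{2en}q\Big).\tag{A.5}$$

This tends to zero in all three cases.

**Second step: cases (a) and (c).** By the argument for (A.4), the orbit of $F_\perp$ has overlap $O(p^{-2})$. Since $q\log^4(2q)=o(p^2)$, Theorem 1 gives $\delta(F_\perp)\to0$. In case (a), the main effects are negligible by (A.5).

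In case (c), split each main effect into its bin averages and a remainder of size $O(1/J)$. The first part is negligible by (A.5). The orbit of the remainder has overlap $O(1/(pJ^2))$, and $q=pJ$. Since $J\gg\log^4p$, Theorem 1 applies to the remainder, whose $\sigma^2$ tends to zero. This proves the Claim in both cases.

**Third step: case (b).** Expand $F=F_1+F_2+F_3+F_{\ge4}$ by Hermite degree. The linear part $F_1$ is negligible by (A.5). Write

$$F_2(x)=x'Hx-\operatorname{tr}H=F_2^\circ(x)+(\operatorname{tr}H)\,\kappa(x),$$

where $F_2^\circ(x)=x'(H-p^{-1}(\operatorname{tr}H)I)x$ and $\kappa(x)=|x|^2/p-1$.

We first show that the orbit of $f=F_2^\circ+F_3+F_{\ge4}$ has overlap $O(p^{-2})$. As $\sqrt\lambda$ is subadditive, we treat the terms separately.

Two rotations of $F_{\ge4}$ have inner product at most $\|\Gamma\|^4\,\mathbb EF^2$ in absolute value, where $\Gamma$ is the $k\times k$ cross-covariance matrix of their indices. Each entry of $\Gamma$ has fourth moment at most $3/p^2$ when one rotation is uniform. The Schur test for the Gram kernel gives $\lambda\le3k^4p^{-2}\,\mathbb EF^2$.

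The functions $F_2^\circ$ and $F_3$ are fixed finite linear combinations of $(\omega'x)^2-|x|^2/p$ and $\mathrm{He}_3(\omega'x)$, with unit vectors $\omega$. Let $\mathbb Eg^2\le1$. The inner products of these functions with $g$ are $\sqrt2\,\omega'G_2\omega$ and $\sqrt6\,\langle G_3,\omega^{\otimes3}\rangle$. Here $G_2$ and $G_3$ are symmetric tensors of Euclidean norm at most one, and $G_2$ is traceless. For uniform $\omega$,

$$\mathbb E(\omega'G_2\omega)^2=\frac{2|G_2|^2}{p(p+2)},\qquad\mathbb E\langle G_3,\omega^{\otimes3}\rangle^2=\frac{6|G_3|^2+9|\operatorname{tr}G_3|^2}{p(p+2)(p+4)}.$$

Both are $O(p^{-2})$, because the partial trace satisfies $|\operatorname{tr}G_3|^2\le p$. The fourth moment of $f$ is bounded, so Theorem 1 gives $\delta(f)\to0$. Also $\sigma^2(f)\to\sigma^2(F_\perp)$.

It remains to show that $\mathbb ET(\kappa)^2\to0$. Let $\overline X_{-i}$ be the mean of the other units. By the Wishart identity (Muirhead, 1982, Theorem 3.2.12),

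$$R_i=\frac{(n-2)\,|X_i-\overline X_{-i}|^2}{\chi^2_{n-1-p}},$$

where the chi-square variable is independent of $(X_i,\overline X_{-i})$. Therefore $h_i=p^{-1}\big(|X_i|^2-\tfrac{n-1-p}{n-2}R_i\big)$ satisfies $\mathbb Eh_i^2=O(1/n)$.

Since $1$ and $R_i$ are balanced, the flight contributes $n^{-1/2}\sum_i(\pi_i(n)-\pi)h_i$ to $T(\kappa)$. Each increment of the martingale involves at most $q+1$ units. By Cauchy–Schwarz, this contribution has second moment at most $(q+1)\mathbb Eh_1^2=O(q/n)$.

The landing involves at most $q$ units. Its contribution has second moment at most $(q/n)(qn\,\mathbb E\kappa^4)^{1/2}=O(\sqrt{q/n})$. This proves the Claim.

**Fourth step: the estimators.** Let $h_i$ be a function of the data of unit $i$ with a fixed integrable law. Then

$$\frac1n\sum_i(D_i-\pi)h_i\xrightarrow{P}0.\tag{A.6}$$

For bounded $h_i$ this follows from (A.3), because $D$ and $\widetilde D$ differ on $o(n)$ units. Truncation gives the general case.

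Suppose first that $\mathbb EY(0)=\mathbb EY(1)=0$. Put $F=m_1/\pi+m_0/(1-\pi)$ and $u_i(d)=Y_i(d)-m_d(X_i)$. Then

$$\sqrt n(\widehat\theta_{HT}-\theta_0)=T(F)+\frac1{\sqrt n}\sum_i(D_i-\pi)\Big(\frac{u_i(1)}\pi+\frac{u_i(0)}{1-\pi}\Big),$$

$$\sqrt n(\widehat\theta_{HT}-\theta_0^*)=T(F)+\frac1{\sqrt n}\sum_i\big(w_{1i}u_i(1)-w_{0i}u_i(0)\big)+\frac1{\sqrt n}\sum_i(m_1-m_0)(X_i).$$

Given $(\mathbf X,D)$, the sums involving $u$ have independent centered terms. They satisfy Lindeberg's condition in probability, and their variances converge by (A.6). Given $\mathbf X$, the Claim applies to $T(F)$. The last sum depends on $\mathbf X$ only and obeys the usual central limit theorem.

Conditioning first on $(\mathbf X,D)$ and then on $\mathbf X$, we see that the characteristic functions factor in the limit. The variances add up to $V_0$ and $V_0^*$. For the latter, we use

$$\pi(1-\pi)\Big(\frac{a_1}\pi+\frac{a_0}{1-\pi}\Big)^2+(a_1-a_0)^2=\frac{a_1^2}\pi+\frac{a_0^2}{1-\pi},\qquad a_d=m_d-\ell_d.$$

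Setting one potential outcome to zero shows that each arm's weighted mean is $O_p(n^{-1/2})$. Since $|n_T-n\pi|\le q=o(n)$, we get $\widehat\theta_H-\widehat\theta_{HT}=o_p(n^{-1/2})$.

Finally, adding constants to the outcomes leaves the errors of $\widehat\theta_H$ unchanged. It changes those of $\widehat\theta_{HT}$ by a multiple of $(n_T-n\pi)/n$. ∎

### A.4 Proof of Proposition 1

The estimator is invariant under linear reparametrization of $Z$. We may thus assume that $\mathbb EZZ'=I$, that finitely many coordinates of $Z$ are functions of $V$, and that the others are centered and independent of $(V,Y(0),Y(1))$.

The sample Gram matrix of $n$ i.i.d. isotropic, uniformly sub-Gaussian vectors of dimension $o(n)$ converges in probability to $I$ in operator norm (Vershynin, 2012, Theorem 5.39). This applies to the $Z_i$.

Let $\beta_d=\mathbb E[ZY(d)]$, and consider the vector $n^{-1}\sum_iZ_iw_{di}Y_i-\beta_d$. Its coordinates of the first kind are $o_p(1)$, by (A.6) and the law of large numbers.

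A coordinate $j$ of the second kind is the sum of three terms: a centered i.i.d. average, an average of conditionally independent noise terms, and a multiple of $n^{-1/2}T(m_dZ_j)$. The function $m_dZ_j$ satisfies the conditions of the Claim, with $k+1$ in place of $k$. By symmetry, $\mathbb ET(m_dZ_j)^2=O(1)$ uniformly in $j$. These coordinates thus have total mean square $O(p/n)$.

It follows that $|\widehat\beta_d-\beta_d|=o_p(1)$ and $n^{-1}\sum_i(Z_i'(\widehat\beta_d-\beta_d))^2=o_p(1)$. We can replace $\widehat\beta_d$ by $\beta_d$ in $\widehat V$, and (A.6) concludes. ∎

### A.5 Proof of Theorem 3

**(i)** Apply Lemma B.2 with a single block, $W_1=D$ and $s_i=D_i-1/2$. Since $s_i^2=1/4$, the variable $Q(f)$ of that lemma has mean $\sigma^2(f)$ and variance $O(1/n)$.

**(ii)** Let $p'=\min(p,n)$, and assume that $V$ consists of the first $k$ covariates. Write

$$2(m_0+m_1)=c+\sum_{j\le k}g_j(x_j)+F_\perp,$$

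where the $g_j$ are the main effects. By the argument for (A.4), the orbit of $F_\perp$ under permutations of the first $p'$ covariates has overlap $O(p'^{-2})=o(1/n)$.

Fix $t$ and $\eta>0$. Let $W_1$ consist of $D$ and of the numbers $\exp(\mathrm itT(g_j(x_a)))$, for $j\le k$ and $a\le p'$, each rounded on the unit circle to accuracy $\eta$. Then $W_1$ takes $e^{O(n)}$ values. For every permutation, the permuted version of $e^{\mathrm itB_n}$ is within $k\eta$ of a function of $W_1$.

Apply Lemma B.2(ii) to a permutation in the set that it provides. By symmetry, the joint law of the permuted $B_n$ and $T(F_\perp)$ is the same for all permutations. Letting $\eta\to0$, we obtain

$$\mathbb E\,e^{\mathrm it(B_n+T(F_\perp))}=e^{-t^2\sigma^2(F_\perp)/2}\,\mathbb E\,e^{\mathrm itB_n}+o(1).$$

The remaining term of the error is $n^{-1/2}\sum_i(2D_i-1)(u_i(1)+u_i(0))$. Given $(\mathbf X,D)$, it is asymptotically normal with variance $\mathbb E(u(1)+u(0))^2$. This proves (3).

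By Fourier inversion, (3) allows us to replace the scaled error by $B_n$ plus an independent $\mathcal N(0,V_0)$ variable, in the expectation of any smooth function with compact support. Shifting a centered normal law can only reduce the mass of a symmetric interval. This gives (4).

**(iii)** Let the covariates be independent random signs and $Y(0)=Y(1)=x_1x_2/2$. Then $B_n=0$ and $V_0=1$.

Put $M=\binom p2$ and $e_i=M^{-1/2}(X_{ai}X_{bi})_{a<b}$. Choose $s_i=2D_i-1$ sequentially to minimize the norm of $y_i=\sum_{j\le i}s_je_j$, breaking ties by a coin toss. This design is symmetric and has treatment probability $1/2$. Moreover,

$$|y_i|^2=|y_{i-1}|^2+1-2|\langle y_{i-1},e_i\rangle|\le i.$$

A quadratic polynomial $U$ in independent signs satisfies $\mathbb EU^4\le81(\mathbb EU^2)^2$ (Bonami's lemma; O'Donnell, 2014, Chapter 9). By Hölder's inequality, $\mathbb E|\langle y,e_i\rangle|\ge|y|/(9\sqrt M)$.

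The deficit $\Delta_i=i-\mathbb E|y_i|^2$ is nondecreasing. If $\Delta_n\le n/4$, then $\mathbb E|y_i|\ge\mathbb E|y_i|^2/\sqrt n\ge\sqrt n/4$ for $i\ge n/2$, and so $\Delta_n\ge\lfloor n/2\rfloor\sqrt{n/M}/18$. Since $M=O(n)$, in either case $\Delta_n\ge cn$ for some $c>0$.

By symmetry, $n\,\mathbb E(\widehat\theta_{HT}-\theta_0)^2=\mathbb E|y_n|^2/n\le1-c$. By Fatou's lemma, this rules out the limit $\mathcal N(0,1)$ implied by (3). ∎

## B Lemmas

We keep the notation and normalization set at the start of Appendix A.

**Lemma B.1 (Uniform Near-Orthogonality).** *Let $\mathcal V$ be the set of $v\in[-1,1]^N$ with at most $s$ nonzero entries. Then*

$$\Xi:=\mathbb E\sup_{v\in\mathcal V}\Big|\sum_{i\ne j}v_iv_j\langle e_i,e_j\rangle\Big|\le N\big(24\sqrt{s\lambda}+16s\lambda\big).$$

*Proof.* Let $I$ be a uniformly random subset of $\{1,\dots,N\}$. The sum over $i\ne j$ is four times the expectation, over $I$, of the sum restricted to $i\in I$ and $j\notin I$.

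Fix $I$ and condition on the units outside it. Put $\mathcal Y=\{\sum_{j\notin I}v_je_j:v\in\mathcal V\}$ and $R=\sup_{y\in\mathcal Y}|y|$. Unconditionally, $\mathbb ER^2\le N+\Xi$. For $\tau>0$, the restricted sum is bounded in absolute value by

$$s\tau+\sup_{y\in\mathcal Y}\sum_{i\in I}\big(|\langle e_i,y\rangle|-\tau\big)_+.$$

Since $(|z|-\tau)_+\le z^2/(4\tau)$, inequality (A.1) bounds the conditional mean of each summand by $\lambda R^2/(4\tau)$.

The map $z\mapsto(|z|-\tau)_+$ is 1-Lipschitz. By the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991), the expected supremum of the centered sum is at most $2\,\mathbb E\sup_y\langle G,y\rangle$. Here $G=\sum_{i\in I}\epsilon_ie_i$, with independent random signs $\epsilon_i$. As $G$ is independent of the units outside $I$ and $\mathbb E|G|^2\le N$, we have, unconditionally,

$$\mathbb E\sup_{y\in\mathcal Y}\langle G,y\rangle\le\sqrt s\,\Big(\sum_{j\notin I}\mathbb E\langle G,e_j\rangle^2\Big)^{1/2}\le N\sqrt{s\lambda}.$$

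The infimum of $s\tau+N\lambda R^2/(4\tau)$ over $\tau$ is $R\sqrt{sN\lambda}$. Therefore

$$\Xi\le4\sqrt{sN\lambda(N+\Xi)}+8N\sqrt{s\lambda}\le12N\sqrt{s\lambda}+8Ns\lambda+\Xi/2.$$

Since $\Xi$ is finite, the result follows. ∎

**Lemma B.2 (Martingale Approximation).** *Split the units into consecutive blocks $I_1,\dots,I_m$ of size at most $N$. Let $W=(W_1,\dots,W_m)$ take at most $e^{Ln}$ values, with $L$ fixed. For $i\in I_b$, let $s_i=s_i(W_b,X_i)\in[-1,1]$. If $b\ge2$, assume that*

$$\mathbb E[s_i\mid\mathbf X,W_1,\dots,W_{b-1}]=0.$$

*Put $U(f)=n^{-1/2}\sum_is_if(X_i)$ and $Q(f)=n^{-1}\sum_is_i^2f(X_i)^2$. If $n\to\infty$ and $N\lambda\to0$, the following hold.*

*(i) $\int|\mathbb EU(f_\alpha)^2-\mathbb EQ(f_\alpha)|\,d\nu\to0$.*

*(ii) There are sets of indices, of $\nu$-measure tending to one, with the following property. Take any $\alpha_n$ in these sets, and any subsequence along which $Q(f_{\alpha_n})$ converges in probability to a constant $v$. Then, for every $t$ and all functions $\zeta_n$ of $W_1$ bounded by one,*

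$$\mathbb E\Big[\zeta_n\big(e^{\mathrm itU(f_{\alpha_n})}-e^{-t^2v/2}\big)\Big]\to0.$$

*Proof.* We reveal each $W_b$ before the covariates of its block. For $i\in I_b$, let

$$\mathcal G_{i-1}=\sigma(X_1,\dots,X_{i-1},W_1,\dots,W_b),$$

and let $\mathcal G_n=\sigma(\mathbf X,W)$.

**First step: the information carried by $W$.** Since $W$ takes finitely many values, $X_i$ has a conditional density $\rho_i$ with respect to $P$ given $\mathcal G_{i-1}$. By the chain rule for mutual information,

$$\sum_i\mathbb E\log\rho_i(X_i)\le\sum_iI(X_i;W\mid X_1,\dots,X_{i-1})=I(\mathbf X;W)\le Ln.$$

The negative part of $\log\rho_i(X_i)$ has mean at most $1/e$. Choose $M\to\infty$ with $MN\lambda\to0$, and put $\chi_i=\mathbf 1\{\rho_i(X_i)>M\}$. Markov's inequality gives $n^{-1}\sum_i\mathbb E\chi_i\le(L+1)/\log M$. By Cauchy–Schwarz,

$$a_n:=\frac1n\sum_i\mathbb E\big[\chi_i|e_i|^2\big]\le\Big(\frac{L+1}{\log M}\Big)^{1/2}\to0.$$

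**Second step: the approximating martingale.** For $i\in I_b$, define

$$g_i(x)=s_i(W_b,x)\,\rho_i(x)\,\mathbf 1\{\rho_i(x)\le M\},\qquad\xi_i(f)=(1-\chi_i)s_if(X_i)-\int g_if\,dP.$$

The $\xi_i$ are martingale differences for $(\mathcal G_i)$. We have $\mathbb E\xi_i^4\le16$ and $\int g_i^2\,dP\le M$. The remainder of block $b$ is

$$r_b(f)=\sum_{i\in I_b}\big(s_if(X_i)-\xi_i(f)\big)=\sum_{i\in I_b}\chi_is_if(X_i)+\int\Big(\sum_{i\in I_b}g_i\Big)f\,dP.$$

It is a function of $W_1,\dots,W_b$ and of the covariates in the first $b$ blocks. For $b\ge2$, it has mean zero given the corresponding variables of the first $b-1$ blocks, because both $s_if(X_i)$ and $\xi_i$ do. The remainders are therefore orthogonal.

Bound the first term of $r_b$ by Lemma B.1 with $s=|I_b|$, and the second by the definition of $\lambda$. This gives

$$\Big\|U-\frac1{\sqrt n}\sum_i\xi_i\Big\|^2\le2a_n+48\sqrt{N\lambda}+32N\lambda+2MN\lambda\to0.$$

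Term by term, we also have $n^{-1}\sum_i\|s_if(X_i)-\xi_i\|^2\le2a_n+2M\lambda\to0$.

**Third step: conclusion.** Let $\eta(\alpha)$ be the sum of these two mean squared errors at $f_\alpha$, so that $\int\eta\,d\nu\to0$. By orthogonality of the $\xi_i$,

$$\big|(\mathbb EU^2)^{1/2}-(\mathbb EQ)^{1/2}\big|\le2\sqrt\eta.$$

Since $\mathbb EQ\le1$, part (i) follows.

For (ii), take sets of measure tending to one on which $\eta\to0$ uniformly. Along the subsequence, $n^{-1}\sum_i\xi_i^2\xrightarrow{P}v$. The fourth moment bound gives $\mathbb E\max_i\xi_i^2/n\to0$. For martingale differences, these two conditions imply $n^{-1/2}\sum_i\xi_i\xrightarrow{d}\mathcal N(0,v)$ (McLeish, 1974, Theorem 2.3).

Both conditions, and the martingale property, persist after conditioning on any events in $\mathcal G_0=\sigma(W_1)$ whose probabilities are bounded away from zero. Hence the conditional characteristic function given $W_1$ converges in probability to $e^{-t^2v/2}$. Since $U-n^{-1/2}\sum_i\xi_i\to0$ in mean square, part (ii) follows. ∎
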